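# The Price of Not Knowing the Objective in Certified Multi-Fidelity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In certified multi-fidelity optimization, evaluating a Lipschitz function $f$ at accuracy $\alpha$ costs $c(\alpha)$, and one must return a point that is provably $\varepsilon$-optimal. De Montbrun and Gerchinovitz showed that, under a doubling condition on $c$ and a slope margin on $f$, a single algorithm nearly matches the best algorithm designed for $f$. We ask how the optimal ratio between these two costs depends on $c$. We prove that it stays bounded as $\varepsilon\to0$ if and only if $c$ is doubling. For log-convex costs, and slopes below half the known Lipschitz bound, we determine it up to constants independent of $c$. In dimension $d$, it is of order $2^p$ for $c(\alpha)=\alpha^{-p}$ and of order $\varepsilon^{-d\min\{1,(1+q)/2\}}$ for $c(\alpha)=\exp(\alpha^{-q})$. Finally, evaluations that are twice as accurate at the same price give a constant ratio for every cost function, and no factor below two does.

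## 1. Introduction

Suppose that a function $f$ on $\mathcal X\subset\mathbb R^d$ can be evaluated to within any $\alpha>0$ at a price $c(\alpha)$. We want a near-maximizer, together with a guaranteed bound on its error, at the lowest total price. This problem was formalized by de Montbrun and Gerchinovitz [3]. Their benchmark is the cost of the best certified algorithm for the given $f$. Their algorithm c.MF-DOO comes within a logarithmic factor of this benchmark when $c(\alpha)/c(2\alpha)$ is bounded.

That quotient need not be moderate. With one coarse and one fine solver, as in the finite element example that motivates [3], it equals the ratio of the two prices. For a solver whose error decays logarithmically with the work, it is unbounded.

**Searching versus verifying.** The benchmark algorithm only has to verify a maximizer, whereas a general-purpose algorithm also has to find one. *How much more does finding cost, as a function of $c$?*

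The answer comes from the following asymmetry. Once $\max f$ is known accurately, a point lying $\Delta$ below it can be dismissed by an evaluation with $2\alpha<\Delta+\varepsilon$. An algorithm designed for $f$ obtains this knowledge from one expensive evaluation at the right place. An algorithm that is still searching can be forced to use $2\alpha<\max\{\Delta,\varepsilon\}$. The two thresholds differ by a factor of at most two, and we work out what this factor costs.

### 1.1. Setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\|\cdot\|$ be a norm. After rescaling, $\mathcal X$ has diameter $1$ and the Lipschitz bound known to the algorithm is $1$. We write $\mathcal F_\lambda$ for the set of $\lambda$-Lipschitz functions on $\mathcal X$. Throughout, $\lambda\in(0,1)$ is fixed and $\varepsilon\in(0,1/6]$.

A *cost* is a non-increasing function $c:(0,\infty)\to(0,\infty)$. It is *doubling* if $\limsup_{\alpha\to0}c(\alpha)/c(2\alpha)<\infty$, and *log-convex* if $\ln c$ is convex.

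**Environments and certified algorithms.** We use the protocol of [3]. An environment for $f$ is a sequence $E=(E_t)$ of maps with $|E_t(x,\alpha)-f(x)|\le\alpha$. The set of these is $\mathcal E(f)$. In round $t$, a deterministic algorithm chooses $(x_t,\alpha_t)$, pays $c(\alpha_t)$ and observes $y_t=E_t(x_t,\alpha_t)$. It then outputs a point $x_t^*$ and a number $\xi_t$. It is *certified* if $\xi_t\ge\max f-f(x_t^*)$ for all $t$, all $f\in\mathcal F_1$ and all $E\in\mathcal E(f)$.

Let $\sigma_c(A,E,\varepsilon)$ be the amount that $A$ pays up to the first round with $\xi_t\le\varepsilon$, or $+\infty$ if there is no such round.

**The competitive ratio.** With infima taken over certified algorithms, set
$$
\bar\sigma_c(A,f,\varepsilon)=\sup_{E\in\mathcal E(f)}\sigma_c(A,E,\varepsilon),\qquad
V_c(f,\varepsilon)=\inf_A\bar\sigma_c(A,f,\varepsilon),
$$
$$
\rho_c(\varepsilon)=\inf_A\ \sup_{f\in\mathcal F_\lambda}\frac{\bar\sigma_c(A,f,\varepsilon)}{V_c(f,\varepsilon)}.
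$$
Here $V_c$ is the min-max cost of [3], and $\rho_c$ is our object of study. The algorithm in the last infimum may depend on $c$, $\lambda$ and $\varepsilon$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\mathcal X$, the norm and $\lambda$. They may be exponential in $d$, but **they never depend on $c$, $f$ or $\varepsilon$**.

### 1.2. Main contributions and outline

Our results are expressed through
$$
\Psi(s)=\inf_{0<\alpha<s/2}\frac{c(\alpha)}{(s-2\alpha)^d},\qquad
R_c(\varepsilon)=\sup_{0\le w<\varepsilon}\min\left\{\frac{\Psi(\varepsilon)}{\Psi(\varepsilon+w)},\ \frac{\Psi(\varepsilon)}{c\left(\frac{\varepsilon-w}{2}\right)},\ \varepsilon^{-d}\right\}.\tag{1.1}
$$
Up to constants, $\Psi(s)$ is the price per unit volume of bounding $f$ from above to within $s$.

- Section 2 retunes c.MF-DOO for a log-convex cost and bounds its cost complexity.
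- Section 3 determines $V_c$ for log-convex costs and $\lambda<1/2$.
- Section 4 proves that $\rho_c\gtrsim R_c$ for every cost, even for randomized algorithms. For log-convex costs and $\lambda<1/2$, it proves that $\rho_c\asymp R_c$.
- Section 5 shows that doubling the accuracy at no extra charge gives a constant ratio for all costs, and that the factor two is optimal.
- Section 6 shows that $\rho_c$ is bounded exactly when $c$ is doubling. Otherwise every deterministic algorithm has an unbounded ratio on a generic fixed $f$.

Appendix A derives the following orders for $\lambda<1/2$ and small $\varepsilon$.

| Cost $c(\alpha)$ | Order of $\rho_c(\varepsilon)$ |
|---|---|
| $\alpha^{-p}$ | $2^p$ |
| $\exp(\theta\ln^2(1/\alpha))$ | $\varepsilon^{-\gamma+o(1)}$, with $\gamma=2\theta\ln\left(1+\tanh\frac d{4\theta}\right)$ |
| $\exp(\alpha^{-q})$, $q$ fixed | $\varepsilon^{-d\min\{1,(1+q)/2\}}$ |
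| $1$ if $\alpha\ge a$, and $\Lambda\ge1$ otherwise | $\min\{\Lambda,\varepsilon^{-d}\}$ at $\varepsilon=3a/2$ |

The order $\varepsilon^{-d}$ is the worst possible, since grid search achieves it. We do not determine the exact order of $\rho_c$ for general costs that are not log-convex.

### 1.3. Related works

**Error certificates.** For exact evaluations in dimension one, Hansen, Jaumard and Lu [7] showed that Piyavskii's algorithm is within a constant factor of a best cover. Bachoc, Cesari and Gerchinovitz [1] obtained instance-dependent bounds in every dimension, matching up to a logarithm.

The multi-fidelity bounds of [3] have the same logarithmic gap. They also evaluate $c$ at arguments that differ by a constant factor, equal to $96$ for dyadic partitions. For $c(\alpha)=\alpha^{-p}$ they therefore give a ratio of order $96^p\ln(1/\varepsilon)$. They give no lower bound on the ratio.

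Zhao [14] recently removed the logarithm from [1], by choosing a measure under which every query excludes bounded mass. Lemma 3.2 adapts that idea. Zhao also discusses extensions to the multi-fidelity model, and we do not claim as new the removal of the logarithm for a fixed doubling cost. Our subject is the dependence on $c$, and the resulting gap between algorithms that know $f$ and algorithms that do not.

**Multi-fidelity optimization.** The algorithm c.MF-DOO builds on MFDOO [12]. Minimax rates without certificates, under several cost regimes, appear in [5]. Concealing a good arm within the bias of cheap evaluations is a known lower-bound device [10]. For finitely many noisy arms, Poiani et al. [11] match an instance-dependent lower bound for arbitrary prices. Their limit is that of vanishing risk on a fixed instance, where locating the best arm is a lower-order expense.

**Competitive analysis.** In computation with interval data, a benchmark that guesses the extremal item can make competitive ratios unbounded [6, 8]. Our hard instances are of this kind. Precision-dependent prices are mentioned, but not treated, in [6]. Giving the uninformed algorithm better resources goes back to [9, 13]. The budgets in Section 5 follow the primal-dual method for covering problems [2].

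### 1.4. Notation

**Gaps.** For a given $f$, let $x^\star$ be a maximizer, $M=f(x^\star)$ and $\Delta=M-f$. Let $\mu$ be the uniform probability measure on $\mathcal X$. For $a\ge0$, set
$$
D_a=\varepsilon+(\Delta-2a)_+,\qquad I(a)=\int_{\mathcal X}\Psi(D_a)\,d\mu .
$$
Thus $D_0=\Delta+\varepsilon$ and $D_{\varepsilon/2}=\max\{\Delta,\varepsilon\}$.

**The function $\Psi$.** By Lemma A.1, $\Psi$ is a continuous decreasing bijection of $(0,\infty)$, and it is log-convex whenever $c$ is. It satisfies
$$
c(s/2)\le s^d\Psi(s)\le 2^dc(s/4).\tag{1.2}
$$

**Balls and partitions.** For $x\in\mathcal X$, let $B(x,r)=\{x'\in\mathcal X:\|x'-x\|\le r\}$. There is a constant $\kappa$ such that $\mu(B(x,r))\le\kappa r^d$. Convexity gives $\mu(B(x,r))\ge r^d$ for $r\le1$. It also shows that $\mathcal X$ contains points at every distance up to $1/2$ from $x$.

For $r\le1$, let $\mathcal P(r)$ be the partition of $\mathcal X$ induced by the largest half-open dyadic cubes of diameter at most $r$. Then
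$$
\text{a ball of radius }h\text{ meets }\lesssim(1+h/r)^d\text{ cells of }\mathcal P(r).\tag{1.3}
$$
A non-increasing sequence $(r_k)$ defines a tree with root $\mathcal X$, whose nodes at depth $k\ge1$ are the cells of $\mathcal P(r_k)$. Equal cells at different depths are different nodes. For a node $Q$ of depth $k$, we fix $x_Q\in Q$ and put $B_Q=B(x_Q,r_k)$.

**Certificates.** All our algorithms use
$$
U_t(x)=\min_{s\le t}\{y_s+\alpha_s+\|x-x_s\|\},\qquad \ell_t=\max_{s\le t}\{y_s-\alpha_s\}.
$$
They recommend a query point attaining $\ell_t$ and output $\xi_t=\max U_t-\ell_t$, which is valid because $U_t\ge f$. We often omit the index $t$. An algorithm with nothing left to do repeats its last query.

Conversely, suppose that $\tilde f\in\mathcal F_1$ satisfies $|\tilde f(x_t)-y_t|\le\alpha_t$ for all $t\le\tau$. The same transcript then arises from an environment for $\tilde f$. As in [3, Section 3], every certified algorithm must therefore satisfy
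$$
\xi_\tau\ge\max\tilde f-\tilde f(x_\tau^*).\tag{1.4}
$$

## 2. A Cost-Adapted Schedule for c.MF-DOO, and its Cost Complexity

In this section $c$ is log-convex. In [3], the accuracy is proportional to the cell diameter. We instead let the price per unit volume double from one depth to the next.

For $k\in\mathbb Z$, define $s_k$ by $\Psi(s_k)=2^k\Psi(2)$, and let $r_k=(s_k-s_{k+1})/2$. Then $s_0=2$ and $s_k\downarrow0$. Since $\ln\Psi$ is convex and decreasing, $(r_k)$ is non-increasing. Choose $\bar\alpha_k<s_{k+1}/2$ with $c(\bar\alpha_k)\le2\Psi(s_{k+1})(s_{k+1}-2\bar\alpha_k)^d$. We use the tree defined by $(r_k)$.

> **Algorithm 1.** Start with the root as the only leaf, with index $u=+\infty$. Repeat:
> 1. Remove a leaf of largest index, and let $k$ be its depth.
> 2. For each of its children $Q$, query $(x_Q,\bar\alpha_{k+1})$ and observe $y$. Make $Q$ a leaf with index $u(Q)=y+\bar\alpha_{k+1}+r_{k+1}$.

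The algorithm uses neither $\varepsilon$ nor $\lambda$.

**Theorem 2.1.** *If $c$ is log-convex, then for every $f\in\mathcal F_1$,*
$$
\bar\sigma_c(\text{Algorithm 1},f,\varepsilon)\lesssim I(\varepsilon/2)=\int_{\mathcal X}\Psi(\max\{\Delta,\varepsilon\})\,d\mu .
$$

We first prove a counting lemma, which is used again in Section 3.

**Lemma 2.2.** *Let $D:\mathcal X\to[\varepsilon,2]$ be $1$-Lipschitz. Call a node of depth $k\ge1$ $D$-relevant if $D\le s_{k-1}$ somewhere in its cell. There are finitely many such nodes. Querying each of them at the accuracy $\bar\alpha_k$ of its depth costs $\lesssim\int\Psi(D)\,d\mu$ in total.*

*Proof.* Finiteness follows from $s_k\to0$. Let $h=s_{k+1}-2\bar\alpha_k$. Using $\bar\alpha_k$ in the definition of $\Psi$ gives
$$
\Psi(s_{k+1}-h/2)\le2^{d+1}\Psi(s_{k+1})=\Psi(s_{k+d+2}).
$$
Hence $h/2\le s_{k+1}-s_{k+d+2}\le2(d+1)r_k$, and so $c(\bar\alpha_k)\lesssim r_k^d\,\Psi(s_{k-2})$.

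If $Q$ is $D$-relevant of depth $k$, then $D\le s_{k-1}+2r_k\le s_{k-2}$ on $B_Q$. The balls $B_Q$ of depth $k$ have measure at least $r_k^d$, and they have bounded overlap by (1.3). There are thus $\lesssim r_k^{-d}\mu(D\le s_{k-2})$ such nodes. Up to a constant, the total cost is at most
$$
\sum_{k\ge1}\Psi(s_{k-2})\,\mu(D\le s_{k-2})\le2\int\Psi(D)\,d\mu,
$$
where we summed a geometric series at each point. ∎

*Proof of Theorem 2.1.* At each selection, the leaves partition $\mathcal X$ and $U\le u(Q)$ on each leaf $Q$. Suppose that a leaf $Q$ of depth $k\ge1$, with observation $y$, is selected while $\xi>\varepsilon$. Then $u(Q)\ge\max U\ge M$, so $\Delta\le2\bar\alpha_k+2r_k\le s_k$ on $Q$. Moreover,
$$
\varepsilon<u(Q)-(y-\bar\alpha_k)\le s_k.
$$
The children of $Q$ are therefore $D_{\varepsilon/2}$-relevant, as are the children of the root. No node is queried twice, so Lemma 2.2 applies. ∎

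## 3. The Min-Max Cost

An algorithm designed for $f$ can evaluate $x^\star$ at an accuracy $a$ of its choice. The next theorem shows that, for log-convex costs, this is its only advantage over Algorithm 1, whose bound corresponds to $a=\varepsilon/2$.

**Theorem 3.1.** *Let $\lambda<1/2$ and $f\in\mathcal F_\lambda$. For every cost $c$,*
$$
V_c(f,\varepsilon)\gtrsim\varepsilon^d\Psi(\varepsilon)+\inf_{0<a\le\varepsilon/2}\{c(a)+I(a)\}.
$$
*If $c$ is log-convex, then $V_c(f,\varepsilon)\asymp\inf_{0<a\le\varepsilon/2}\{c(a)+I(a)\}$.*

**On the environment.** The lower bound of [3] uses exact answers. This loses a constant factor inside $c$, which we cannot afford. Our environment truncates $f$ at a level determined by the algorithm's budget, and then adds the largest allowed upward bias.

**On the slope.** The condition $\lambda<1/2$ is used only in Step 1 of the proof. As noted there, any $\lambda<1$ is allowed if $f$ has a maximizer at distance at least $2\varepsilon$ from the boundary of $\mathcal X$.

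The following three lemmas hold for all $\lambda<1$. The first combines a covering criterion in the style of Evtushenko [4] with Zhao's weighting idea [14]. Put $\kappa_\lambda=\kappa(1-\lambda)^{-d}$.

**Lemma 3.2.** *Let $g\in\mathcal F_\lambda$ and $D=\varepsilon+\max g-g$. Suppose that a certified algorithm observes $y_t=g(x_t)+\alpha_t$ for $t\le\tau$, and outputs $x_\tau^*=z$ and $\xi_\tau\le\varepsilon$. Let $h_t=D(x_t)-2\alpha_t$. Then the balls $B(x_t,h_t)$ with $h_t\ge0$ cover $\mathcal X\setminus B(z,\varepsilon)$, and*
$$
D-2\alpha_t\ge(1-\lambda)h_t\quad\text{on }B(x_t,h_t).\tag{3.1}
$$
*Consequently,*
$$
\int_{\mathcal X\setminus B(z,\varepsilon)}\Psi(D)\,d\mu\le\kappa_\lambda\sum_{t\le\tau}c(\alpha_t).\tag{3.2}
$$

*Proof.* The function $\tilde f=\min\{U_\tau,\ g(z)+\|\cdot-z\|\}$ is $1$-Lipschitz and lies between $g$ and $U_\tau$. It is therefore consistent with the observations, and $\tilde f(z)=g(z)$. If $\|x-z\|>\varepsilon$, then (1.4) forces $U_\tau(x)\le g(z)+\varepsilon\le\max g+\varepsilon$. This means that $\|x-x_t\|\le h_t$ for some $t$.

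Inequality (3.1) holds because $D$ is $\lambda$-Lipschitz. If $h_t>0$, it gives $\Psi(D)\le c(\alpha_t)((1-\lambda)h_t)^{-d}$ on a ball of measure at most $\kappa h_t^d$. Summing over $t$ proves (3.2). ∎

The second lemma refines the bound $V_c\ge c(\varepsilon)$ of [3], using the same alternative function.

**Lemma 3.3.** *For every $f\in\mathcal F_\lambda$, we have $V_c(f,\varepsilon)\ge c((1+\lambda)\varepsilon/2)\ge c(\varepsilon)$.*

*Proof.* Answer $y_t=f(x_t)$, and suppose that $\xi_\tau\le\varepsilon$. Let $z=x^*_\tau$ and $a=\min_{t\le\tau}\alpha_t$. The $1$-Lipschitz function $\tilde f=\min\{f+a,\ f(z)-a+\|\cdot-z\|\}$ is within $a$ of $f$. Evaluating it at distance $h\in(\varepsilon,1/2]$ from $z$, we get from (1.4) that $\varepsilon\ge\min\{2a-\lambda h,\,h\}$. Letting $h\downarrow\varepsilon$ gives $2a\le(1+\lambda)\varepsilon$. ∎

**Lemma 3.4.** *Let $f\in\mathcal F_\lambda$ and $a>0$. Let $(x_i,\alpha_i)$ be finitely many queries such that every $x\in\mathcal X$ satisfies $2\alpha_i+\|x-x_i\|\le D_a(x_i)$ for some $i$. Then $V_c(f,\varepsilon)\le c(a)+\sum_ic(\alpha_i)$.*

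*Proof.* Make these queries and the query $(x^\star,a)$. In every environment for $f$, we then have $\ell\ge M-2a$ and $y_i-\alpha_i\le\min\{\ell,f(x_i)\}$. It follows that $y_i-\alpha_i+(\Delta(x_i)-2a)_+\le\ell$. For $x$ and $i$ as in the statement,
$$
U(x)\le y_i-\alpha_i+D_a(x_i)\le\ell+\varepsilon.\qquad∎
$$

*Proof of Theorem 3.1.* Fix a certified algorithm $A$ with $\Gamma=\bar\sigma_c(A,f,\varepsilon)<\infty$. Call $a\ge0$ *unaffordable* if $a=0$ or $c(a)>\Gamma$. For such an $a$, and in any environment for $f$, every query up to the first certificate $\xi_t\le\varepsilon$ has $\alpha_t>a$.

Let $g=\min\{f,M-2a\}$. Since $f-2a\le g\le f$, we obtain an environment for $f$ by answering $g(x)+\alpha$ when $\alpha>a$, and $f(x)$ otherwise. We also have $\varepsilon+\max g-g=D_a$. By Lemma 3.2, for each unaffordable $a$ there is a point $z$ with
$$
\int_{\mathcal X\setminus B(z,\varepsilon)}\Psi(D_a)\,d\mu\le\kappa_\lambda\Gamma.\tag{3.3}
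$$

*Step 1: $\varepsilon^d\Psi(\varepsilon)\lesssim\Gamma$.* Let $\eta=(1-2\lambda)/3$ and $a=(1-\eta)\varepsilon/2$. If $c(a)\le\Gamma$, then $\Psi(\varepsilon)\le\Gamma(\eta\varepsilon)^{-d}$ and we are done.

Otherwise (3.3) applies. Choose $x'$ at distance $(2+2\eta)\varepsilon\le1/2$ from $x^\star$. One of $x^\star$ and $x'$ is at distance at least $(1+\eta)\varepsilon$ from $z$. The open ball of radius $\eta\varepsilon$ around that point misses $B(z,\varepsilon)$. On this ball, $\Delta\le\lambda(2+3\eta)\varepsilon\le2a$, so $D_a=\varepsilon$. Hence $(\eta\varepsilon)^d\Psi(\varepsilon)\le\kappa_\lambda\Gamma$.

(For any $\lambda<1$, if $x^\star$ is at least $2\varepsilon$ from the boundary, the same argument works with $\eta=(1-\lambda)/3$ and two opposite points at distance $(1+\eta)\varepsilon$ from $x^\star$.)

*Step 2: the lower bound.* The ball omitted in (3.3) contributes at most $\kappa\varepsilon^d\Psi(\varepsilon)$ to $I(a)$. By Step 1, $I(a)\lesssim\Gamma$ for every unaffordable $a$. Let $a^*$ be the supremum of the unaffordable $a\le\varepsilon/2$. The function $I$ is continuous by dominated convergence, so $I(a^*)\lesssim\Gamma$.

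If $a^*=\varepsilon/2$, then $c(a^*)\lesssim\Gamma$ by (1.2) and Step 1. If $a^*<\varepsilon/2$, then $c(a)\le\Gamma$ for all $a\in(a^*,\varepsilon/2]$, and we let $a\downarrow a^*$. In both cases $\inf_a\{c(a)+I(a)\}\lesssim\Gamma$.

*Step 3: the upper bound.* Let $c$ be log-convex, and query all $D_a$-relevant nodes as in Lemma 2.2. Given $x$, choose $k\ge1$ with $s_k<D_a(x)\le s_{k-1}$. The depth-$k$ node $Q$ containing $x$ is $D_a$-relevant, and
$$
2\bar\alpha_k+\|x-x_Q\|\le s_k-r_k\le D_a(x_Q).
$$
Lemma 3.4 now gives $V_c(f,\varepsilon)\lesssim c(a)+I(a)$. ∎

## 4. The Optimal Competitive Ratio

**Theorem 4.1.** *For every cost $c$ and every $\lambda\in(0,1)$, we have $\rho_c(\varepsilon)\gtrsim R_c(\varepsilon)$. If $\lambda<1/2$, then $\rho_c(\varepsilon)\lesssim\varepsilon^{-d}$. If $\lambda<1/2$ and $c$ is log-convex, then*
$$
\rho_c(\varepsilon)\asymp R_c(\varepsilon),
$$
*and Algorithm 1 attains this order for all $\varepsilon$ simultaneously.*

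**On randomization.** The lower bound also holds for the expected cost of a random mixture of certified algorithms, against an environment fixed in advance.

**On the three terms of $R_c$.** The hard function is a plateau carrying one peak of height $\varepsilon$. Finding the peak costs about $\Psi(\varepsilon)$. An algorithm that knows its location pays for the plateau, for one accurate evaluation at the top, and for the flanks. These three expenses give the three terms of (1.1).

We allow a general background function, since Section 6 needs one. Let $g\in\mathcal F_\lambda$, a closed set $Z\subset\mathcal X$ and $\nu>0$ satisfy
$$
g=\max g\ \text{ on }B(z,\varepsilon/\lambda)\ \text{ for all }z\in Z,\qquad
\mu(Z\setminus B(x,\varepsilon))\ge\nu\ \text{ for all }x\in\mathcal X.\tag{4.1}
$$
For $z\in Z$, put $\varphi_z=(\varepsilon-\lambda\|\cdot-z\|)_+$ and $f_z=g+\varphi_z$. Splitting a segment where it enters and leaves $B(z,\varepsilon/\lambda)$ shows that $f_z\in\mathcal F_\lambda$.

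For any $f$, let $E^f\in\mathcal E(f)$ answer the query $(x,\alpha)$ with the point of $[f(x)-\alpha,f(x)+\alpha]$ nearest to $g(x)+\alpha$.

**Lemma 4.2.** *Assume (4.1), and let $\Gamma=\nu\,\Psi(\varepsilon)\min\{\lambda,1-\lambda\}^d/(2\kappa)$. For every certified algorithm $A$, there is a set $H\subset Z$ with $\mu(H)\ge\nu/2$ and the following property. For each $z\in H$ there is $\zeta>0$ such that $\sigma_c(A,E^f,\varepsilon)>\Gamma$ whenever $f\in\mathcal F_\lambda$ and $f_z\le f\le f_z+\zeta$.*

*Proof.* Run $A$ with the answers $y_t=g(x_t)+\alpha_t$. Let $\mathcal T$ be the set of rounds at whose end the cumulative cost is at most $\Gamma$. No $t\in\mathcal T$ has $\xi_t\le\varepsilon$, since (3.2) would then give $\nu\Psi(\varepsilon)\le\kappa_\lambda\Gamma\le\nu\Psi(\varepsilon)/2$.

Let $H$ consist of the $z\in Z$ with $\varphi_z(x_t)<2\alpha_t$ for all $t\in\mathcal T$. Round $t$ excludes a set of measure at most
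$$
\kappa\lambda^{-d}(\varepsilon-2\alpha_t)_+^d\le\kappa\lambda^{-d}\,c(\alpha_t)/\Psi(\varepsilon).
$$
These measures sum to at most $\nu/2$, so $\mu(H)\ge\nu/2$.

Fix $z\in H$. Only finitely many $t\in\mathcal T$ have $\alpha_t\le1$, because $c(1)>0$. Hence there is $\zeta>0$ with $\varphi_z(x_t)+\zeta\le2\alpha_t$ for all $t\in\mathcal T$. If $f_z\le f\le f_z+\zeta$, then $0\le f(x_t)-g(x_t)\le2\alpha_t$ on $\mathcal T$, so $E^f$ returns $g(x_t)+\alpha_t$ in these rounds. The two runs agree throughout $\mathcal T$, and they make the same next query if $\mathcal T$ is finite. Thus $\sigma_c(A,E^f,\varepsilon)>\Gamma$. ∎

**Lemma 4.3.** *Assume (4.1), and let $z\in Z$ and $0\le w<\varepsilon$. For all $f\in\mathcal F_\lambda$ in some sup-norm neighborhood of $f_z$,*
$$
V_c(f,\varepsilon)\lesssim\Psi(\varepsilon+w)+c\left(\tfrac{\varepsilon-w}2\right)+\varepsilon^d\Psi(\varepsilon).
$$
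*In particular, $V_c(f,\varepsilon)\lesssim\Psi(\varepsilon)/R_c(\varepsilon)$ in a neighborhood of $f_z$.*

*Proof.* Let $a=(\varepsilon-w)/2$. For the function $f_z$, we have $D_a\ge\varepsilon$ on $S_1=B(z,\varepsilon/\lambda)$. On $S_2=\mathcal X\setminus S_1$ we have $\Delta\ge\varepsilon$, so $D_a\ge\varepsilon+w$.

For each pair $(S,s)\in\{(S_1,\varepsilon),(S_2,\varepsilon+w)\}$, choose $\alpha$ and $r=s-2\alpha>0$ with $c(\alpha)\le2\Psi(s)r^d$. In every cell of $\mathcal P(r/2)$ that meets $S$, query one point of $S$ at accuracy $\alpha$. By (1.3), this costs $\lesssim\varepsilon^d\Psi(\varepsilon)$ for $S_1$ and $\lesssim\Psi(\varepsilon+w)$ for $S_2$.

These queries satisfy the hypothesis of Lemma 3.4 for $f_z$, with slack $r/2$. Replacing $f_z$ by $f$ changes $D_a$ by at most $2\|f-f_z\|_\infty$, so the hypothesis persists near $f_z$. For the last assertion, choose $w$ attaining at least half the supremum in (1.1). ∎

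*Proof of Theorem 4.1.* Take $g=0$ and $Z=\mathcal X$. Then (4.1) holds with $\nu=3^{-d}$, because an open ball of radius $1/3$ centered at distance $1/2$ from $x$ misses $B(x,\varepsilon)$. By Lemma 4.2, every certified algorithm $A$ satisfies
$$
\sigma_c(A,E^{f_z},\varepsilon)\gtrsim\Psi(\varepsilon)\quad\text{for all }z\text{ in a set of measure at least }3^{-d}/2.\tag{4.2}
$$
Together with Lemma 4.3, this gives $\rho_c\gtrsim R_c$. The environments $E^{f_z}$ do not depend on $A$, so averaging over $z$ gives the same bound for random mixtures.

Now let $\lambda<1/2$. Choose $\alpha$ and $r=\varepsilon-2\alpha>0$ with $c(\alpha)\le2\Psi(\varepsilon)r^d$. One query at accuracy $\alpha$ in each cell of $\mathcal P(r)$ gives $\xi\le\varepsilon$, at cost $\lesssim\Psi(\varepsilon)$. By Theorem 3.1, $\Psi(\varepsilon)\lesssim\varepsilon^{-d}V_c(f,\varepsilon)$ for all $f\in\mathcal F_\lambda$. Hence $\rho_c\lesssim\varepsilon^{-d}$.

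Finally, let $c$ also be log-convex. By Theorem 3.1, there is $a\in(0,\varepsilon/2]$ with $c(a)+I(a)\lesssim V_c(f,\varepsilon)$. Put $w=\varepsilon-2a$, so that $D_a\le D_{\varepsilon/2}+w$. Log-convexity gives $\Psi(s)/\Psi(s+w)\le\Psi(\varepsilon)/\Psi(\varepsilon+w)$ for $s\ge\varepsilon$. Since also $I(\varepsilon/2)\le\Psi(\varepsilon)$, we have
$$
I(\varepsilon/2)\le\frac{\Psi(\varepsilon)}{\Psi(\varepsilon+w)}\,I(a),\qquad
I(\varepsilon/2)\le\frac{\Psi(\varepsilon)}{c\left(\frac{\varepsilon-w}2\right)}\,c(a),\qquad
I(\varepsilon/2)\lesssim\varepsilon^{-d}\,V_c(f,\varepsilon).
$$
Thus $I(\varepsilon/2)\lesssim R_c(\varepsilon)V_c(f,\varepsilon)$, and Theorem 2.1 completes the proof. ∎

## 5. Evaluations That Are Twice as Accurate

We return to arbitrary costs and arbitrary $\lambda\in(0,1)$. For $\beta\ge1$, let $c_\beta(\alpha)=c(\beta\alpha)$. An algorithm charged according to $c_\beta$ gets evaluations that are $\beta$ times more accurate for the same price. The benchmark is still charged according to $c$.

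**Theorem 5.1.**

*(a) For every cost $c$, Algorithm 2 below satisfies*
$$
\bar\sigma_{c_2}(\text{Algorithm 2},f,\varepsilon)\lesssim V_c(f,\varepsilon)\qquad\text{for all }f\in\mathcal F_\lambda.
$$

*(b) There is a cost $c$, with $\alpha^{-d}\le c(\alpha)\le\alpha^{-2d}$ on $(0,1/2]$, such that for every $\beta\in[1,2)$ and along a sequence $\varepsilon\to0$,*
$$
\inf_A\sup_{f\in\mathcal F_\lambda}\frac{\bar\sigma_{c_\beta}(A,f,\varepsilon)}{V_c(f,\varepsilon)}\gtrsim(2-\beta)^d\,\varepsilon^{-d}.
$$

**Algorithm.** At $\beta=2$ there is no accuracy to spare where $\Delta\approx\varepsilon$. The algorithm must decide locally between many cheap queries and one expensive query. It does so by keeping track of its spending in each subtree.

Use the tree with $r_k=2^{-k/2}$ for $k\ge0$. A node $Q$ of depth $k$ admits two kinds of queries at $x_Q$.

- A *probe* has accuracy $(\varepsilon+7r_k)/2$ and price $\pi(Q)=c(\varepsilon+7r_k)$.
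- A *seal* has accuracy $(\varepsilon-r_k)/2$ and price $\omega(Q)=c(\varepsilon-r_k)$. If $r_k\ge\varepsilon$, it is unavailable and $\omega(Q)=+\infty$.

After a seal, $U\le y+\alpha+r_k=y-\alpha+\varepsilon\le\ell+\varepsilon$ on $Q$.

Each node has a budget $b(Q)$, initially zero. Let $b^+(Q)$ be the total budget of $Q$ and its descendants, and let $T$ be the total budget of the tree. A node is *tight* if $b^+(Q)=\omega(Q)$. A leaf is *frozen* if it or one of its ancestors is tight. A *sealing step* seals every tight node that has no tight proper ancestor.

> **Algorithm 2.** Start with the root as the only leaf, with index $u=+\infty$, and set $T^*=c(\varepsilon)$. While some leaf is not frozen:
> 1. Select an unfrozen leaf $Q$ of largest index, and let $k$ be its depth.
> 2. Raise $b(Q)$ until $b(Q)=\pi(Q)$, or $Q$ becomes frozen, or $T=T^*$.
> 3. If $b(Q)=\pi(Q)$, probe $Q$, observing $y$ at accuracy $\alpha$. Replace $Q$ by its children, each with index $\min\{u(Q),\,y+\alpha+r_k\}$.
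> 4. If $T=T^*$, perform a sealing step and double $T^*$.
>
> When all leaves are frozen, perform a sealing step.

Call a node $Q$ of depth $k$ *near-optimal* if $\Delta\le\varepsilon+14r_k$ on $B_Q$. The next lemma shows that budgets placed on such nodes give a lower bound on the benchmark.

**Lemma 5.2.** *Let $f\in\mathcal F_\lambda$. Let $b\ge0$ be supported on finitely many near-optimal nodes, with $b\le\pi$ and $b^+\le\omega$ at every node. Then $\sum_Qb(Q)\lesssim V_c(f,\varepsilon)$.*

*Proof.* Take $A$ with $\bar\sigma_c(A,f,\varepsilon)\le2V_c(f,\varepsilon)$, and apply Lemma 3.2 with $g=f$. Keep the balls $B_t=B(x_t,h_t)$ with $h_t>0$. Add the ball $B_0=B(z,\varepsilon)$, with $x_0=z$, $h_0=\varepsilon$ and $\alpha_0=(1+\lambda)\varepsilon/2$.

These balls cover $\mathcal X$ up to a null set, and their radii are at most $2$. Lemma 3.3 gives $\sum_tc(\alpha_t)\le3V_c(f,\varepsilon)$. By (3.1) for $t\ge1$, and directly for $t=0$,
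$$
\max\{\Delta,\varepsilon\}+\varepsilon-2\alpha_t\ge(1-\lambda)h_t\quad\text{on }B_t.\tag{5.1}
$$

Let $\chi_{Q,t}=\mu(B_Q\cap B_t)/\mu(B_Q)$. Then $\sum_t\chi_{Q,t}\ge1$, and $\chi_{Q,t}\le\min\{1,\kappa(h_t/r_k)^d\}$ when $Q$ has depth $k$. It is therefore enough to prove that $\sum_Qb(Q)\chi_{Q,t}\lesssim c(\alpha_t)$ for each $t$.

Fix $t$. If a node $Q$ of depth $k$ contributes to this sum, it is near-optimal and $B_Q$ meets $B_t$. By (5.1),
$$
2\varepsilon+14r_k-2\alpha_t\ge(1-\lambda)h_t.\tag{5.2}
$$
In particular $\alpha_t\le\varepsilon+7r_k$, so $b(Q)\le\pi(Q)\le c(\alpha_t)$. Let $j$ be the least depth with $16r_j\le(1-\lambda)h_t$. Then $j\ge1$ and $r_j\asymp h_t$.

At each depth $k<j$, a bounded number of nodes contribute, by (1.3). Their total contribution is
$$
\lesssim c(\alpha_t)\sum_{k<j}(h_t/r_k)^d\lesssim c(\alpha_t).
$$

If some node of depth at least $j$ contributes, then (5.2) gives $\alpha_t\le\varepsilon-r_j$. Hence $\omega\le c(\alpha_t)$ at depth $j$. Every contributing node of depth at least $j$ lies in the subtree of a depth-$j$ node that meets $B(x_t,h_t+r_j)$. There are boundedly many such subtrees, and each has total budget at most $c(\alpha_t)$. ∎

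*Proof of Theorem 5.1(a).* The algorithm maintains $b\le\pi$, $b^+\le\omega$ and $T\le T^*\le\max\{c(\varepsilon),2T\}$. The leaves partition $\mathcal X$, we have $U\le u(Q)$ on each leaf $Q$, and tight nodes remain tight.

Every iteration makes a probe, freezes a leaf or doubles $T^*$. Each probed node has budget at least $c(8)$. Hence only finitely many iterations take place while $T$ stays bounded.

Call a leaf *critical* if it is unfrozen and its index is at least $M$. Critical leaves are near-optimal. This is clear for the root. For a critical leaf $Q$ of depth $k\ge1$ with parent $P$, the probe of $P$ gives $\Delta(x_P)\le\varepsilon+8r_{k-1}$. Thus, on $B_Q$,
$$
\Delta\le\varepsilon+9r_{k-1}+r_k=\varepsilon+(9\sqrt2+1)r_k\le\varepsilon+14r_k.
$$

As long as a critical leaf exists, the selected leaf is critical, so Lemma 5.2 bounds $T$. After finitely many iterations, no critical leaf remains, and $T$ has some value $T_0\lesssim V_c(f,\varepsilon)$. No critical leaf appears later, because children inherit frozenness and have no larger index than their parent.

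The next sealing step therefore occurs with $T\le T_1:=\max\{c(\varepsilon),2T_0\}$. After it, each point lies in a sealed cell, where $U\le\ell+\varepsilon$, or in an unfrozen leaf, where $U<M$. Since $\max U\ge M$, we get $\xi\le\varepsilon$.

The probes made so far cost at most $T_1$. Each sealing step costs at most the current value of $T$, because the sealed nodes are tight and have disjoint subtrees. The steps inside the loop thus cost at most $2T_1$ in total, and a step after the loop costs at most $T_1$. Finally, $4T_1\lesssim V_c(f,\varepsilon)$ by Lemma 3.3. ∎

*Proof of Theorem 5.1(b).* Let $e_n=2^{-2^n}$ for $n\ge0$. Set $c=e_n^{-2d}$ on $[e_n^2,e_n)$ and $c=2^d$ on $[1/2,\infty)$. This cost satisfies the stated bounds, and $c(e_n)=e_n^{-d}$.

Take $\varepsilon=2e_n/\beta$ with $n$ large, and consider the functions $f_z$ with $g=0$. Every $\alpha<\varepsilon/2$ has $c_\beta(\alpha)\ge e_n^{-2d}$. Applying (4.2) to the cost $c_\beta$, we see that every algorithm pays $\gtrsim\varepsilon^{-3d}$ on some $f_z$.

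For the benchmark, apply Lemma 4.3 to the cost $c$ with $w=e_n<\varepsilon$. Since $\varepsilon+w-2e_n=(1-\beta/2)\varepsilon$,
$$
\Psi(\varepsilon+w)\le e_n^{-d}\big((1-\beta/2)\varepsilon\big)^{-d}.
$$
For large $n$, both $(\varepsilon-w)/2$ and $\varepsilon/4$ are at least $e_n^2$. By (1.2), the other two terms of Lemma 4.3 are then $\lesssim e_n^{-2d}$. Hence $V_c(f_z,\varepsilon)\lesssim(2-\beta)^{-d}\varepsilon^{-2d}$. ∎

## 6. Costs with a Bounded Ratio

We can now show that the doubling condition of [3], restricted to small $\alpha$, is necessary as well as sufficient.

**Theorem 6.1.** *For every cost $c$ and every $\lambda\in(0,1)$, the following are equivalent.*

1. *The cost $c$ is doubling.*
2. *$\sup_{\varepsilon\le1/6}\rho_c(\varepsilon)<\infty$.*
3. *There are certified algorithms $(A_\varepsilon)$ such that $\limsup_{\varepsilon\to0}\bar\sigma_c(A_\varepsilon,f,\varepsilon)/V_c(f,\varepsilon)<\infty$ for each $f\in\mathcal F_\lambda$.*

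*If $c$ is not doubling, then for every family $(A_\varepsilon)$ this limsup is infinite on a residual subset of $(\mathcal F_\lambda,\|\cdot\|_\infty)$.*

A rapidly growing cost also makes the benchmark's one accurate evaluation expensive. The following lemma shows that this cannot cancel its advantage at all scales.

**Lemma 6.2.** *If $\limsup_{\varepsilon\to0}R_c(\varepsilon)<\infty$, then $c$ is doubling.*

*Proof.* Choose $K>1$ with $R_c(\varepsilon)<K$ for all small $\varepsilon$, and define $v_k\downarrow0$ by $\Psi(v_k)=K^k$. We claim that, for all large $k$,
$$
v_{k-1}-v_k>v_k-v_{k+2}.\tag{6.1}
$$
Suppose that this fails, and take $\varepsilon=v_k$ and $w=v_k-v_{k+2}$. Then $\varepsilon+w\ge v_{k-1}$, so $\Psi(\varepsilon)/\Psi(\varepsilon+w)\ge K$. By (1.2),
$$
c\left(\tfrac{\varepsilon-w}2\right)\le v_{k+2}^d\Psi(v_{k+2})\le K^2\varepsilon^d\Psi(\varepsilon).
$$
Thus $R_c(\varepsilon)\ge\min\{K,K^{-2}\varepsilon^{-d}\}$, which is impossible for large $k$.

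Summing (6.1) over $k\ge j$ gives $v_{j-1}\ge v_j+v_{j+1}\ge2v_{j+1}$ for all large $j$. For small $s$, choose $j$ with $v_{j+1}<s\le v_j$. Then $2s\le v_{j-2}$, so $\Psi(s)\le K^3\Psi(2s)$. Using both sides of (1.2), we obtain for small $\alpha$
$$
c(\alpha)\le(2\alpha)^d\Psi(2\alpha)\le K^6(2\alpha)^d\Psi(8\alpha)\le K^6c(2\alpha).\qquad∎
$$

*Proof of Theorem 6.1.* Algorithm 2 uses only accuracies $\alpha\le4$. Theorem 5.1(a) therefore gives
$$
\rho_c(\varepsilon)\lesssim\sup_{\alpha\le4}\frac{c(\alpha)}{c(2\alpha)}.\tag{6.2}
$$
So (1) implies (2), which clearly implies (3). Since $\mathcal F_\lambda$ is complete, Baire's theorem reduces the remaining implication to the last assertion.

Let $c$ be non-doubling, and fix $(A_\varepsilon)$. Let $O_n$ be the interior of the set of $f\in\mathcal F_\lambda$ such that $\bar\sigma_c(A_\varepsilon,f,\varepsilon)>nV_c(f,\varepsilon)$ for some $\varepsilon\le1/n$. It suffices to show that each $O_n$ is dense.

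Fix $f_0\in\mathcal F_\lambda$, with maximizer $x^\star$, and fix $\delta\in(0,1)$. The function $g=\min\{f_0,\max f_0-\delta\}$ equals its maximum on $B(x^\star,\delta)$. Hence (4.1) holds for all small $\varepsilon$, with $Z=B(x^\star,\delta/2)$ and $\nu=(\delta/2)^d/2$.

For such an $\varepsilon$, Lemmas 4.2 and 4.3 provide $z\in Z$ and $\zeta\in(0,\delta)$ such that
$$
\bar\sigma_c(A_\varepsilon,f,\varepsilon)\gtrsim\nu\,R_c(\varepsilon)\,V_c(f,\varepsilon)
$$
on the nonempty open set $\{f\in\mathcal F_\lambda:f_z<f<f_z+\zeta\}$. By Lemma 6.2, we can choose $\varepsilon\le\min\{\delta,1/n\}$ with $R_c(\varepsilon)$ so large that this set lies in $O_n$. All its elements are within $3\delta$ of $f_0$. ∎

## Appendix A. Properties of $\Psi$, and four examples

**Lemma A.1.** *The function $\Psi$ is a continuous decreasing bijection of $(0,\infty)$ and satisfies (1.2). If $c$ is log-convex, so is $\Psi$.*

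*Proof.* The left inequality in (1.2) follows from the monotonicity of $c$, and the right one from the choice $\alpha=s/4$. The function
$$
\Psi(s)^{-1/d}=\sup_{\alpha>0}\,(s-2\alpha)_+\,c(\alpha)^{-1/d}
$$
is convex. By (1.2), it is positive and finite, and it tends to $0$ as $s\to0$. It is therefore continuous, strictly increasing and unbounded.

If $\ln c$ is convex, then $\ln c(\alpha)-d\ln(s-2\alpha)$ is jointly convex in $(s,\alpha)$. Its infimum over $\alpha$ is then convex in $s$. ∎

In the examples we take $\lambda<1/2$. Let $F_1(w)$ and $F_2(w)$ be the first two terms of the minimum in (1.1). The first is increasing and the second is non-increasing. Consequently, for any $w_0$, the number $\sup_w\min\{F_1(w),F_2(w)\}$ lies between $F_1(w_0)$ and $F_2(w_0)$. The first three costs below are log-convex, so Theorem 4.1 gives $\rho_c\asymp R_c$ for them.

**Example 1.** Let $c(\alpha)=\alpha^{-p}$ with $p>0$. By scaling, $\Psi(s)$ is proportional to $s^{-p-d}$. Hence $F_1(u\varepsilon)=(1+u)^{p+d}\le2^{p+d}$, and (1.2) gives $F_2(u\varepsilon)\ge(1-u)^p\varepsilon^{-d}$. Taking $u=p/(p+1)$ gives $R_c(\varepsilon)\ge2^{p-1}$ as soon as $\varepsilon^{-d}\ge(2p+2)^p$. In that range $\rho_c(\varepsilon)\asymp2^p$, uniformly in $p$.

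**Example 2.** Let $c(\alpha)=\exp(\theta\ln^2(1/\alpha))$ for $\alpha\le1$ and $c(\alpha)=1$ otherwise, where $\theta>0$. For fixed $v>0$, we have $c(vs/2)=c(s/2)\,s^{2\theta\ln v+o(1)}$ as $s\to0$. Using (1.2), and taking $\alpha=vs/2$ with $v<1$ arbitrarily close to $1$, we get $\Psi(s)=c(s/2)\,s^{-d+o(1)}$. Thus
$$
F_1(u\varepsilon)=\varepsilon^{-2\theta\ln(1+u)+o(1)},\qquad F_2(u\varepsilon)=\varepsilon^{-d-2\theta\ln(1-u)+o(1)}.
$$
The exponents agree at $u=\tanh(d/(4\theta))$. Hence $\rho_c(\varepsilon)=\varepsilon^{-\gamma+o(1)}$, where $\gamma=2\theta\ln(1+\tanh(d/(4\theta)))<d/2$.

**Example 3.** Let $c(\alpha)=\exp(\alpha^{-q})$ with $q>0$ fixed. Put $\phi(s)=(2/s)^q$ and $m(s)=-\phi'(s)=q2^qs^{-q-1}$, so that $\Psi(s)=\inf_{0<r<s}e^{\phi(s-r)}r^{-d}$. The inequality $\phi(s-r)\ge\phi(s)+m(s)r$ and the choice $r=1/m(s)$ show that $\Psi(s)\asymp e^{\phi(s)}m(s)^d$ for small $s$.

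Let $N=m(\varepsilon)^d$ and $w=\ln N/(2m(\varepsilon))$. Since $w^2\varepsilon^{-q-2}\to0$, Taylor's formula gives $\phi(\varepsilon\pm w)=\phi(\varepsilon)\mp\frac12\ln N+o(1)$. Hence $F_1(w)\asymp F_2(w)\asymp\sqrt N$, and $\rho_c(\varepsilon)\asymp\min\{\sqrt N,\varepsilon^{-d}\}$ for small $\varepsilon$. Up to a factor depending on $q$, this is $\varepsilon^{-d\min\{1,(1+q)/2\}}$. For $q\ge1$, no algorithm has a better order of competitive ratio than grid search.

**Example 4.** Let $c=1$ on $[a,\infty)$ and $c=\Lambda\ge1$ on $(0,a)$, and let $\varepsilon=3a/2$. Then $\Psi(\varepsilon)=\Lambda\varepsilon^{-d}$. Taking $w=a$ gives $\Psi(\varepsilon+w)\le(3/\varepsilon)^d$ and $c((\varepsilon-w)/2)=\Lambda$, so $R_c(\varepsilon)\gtrsim\min\{\Lambda,\varepsilon^{-d}\}$. By Theorem 4.1 and (6.2), $\rho_c(\varepsilon)\asymp\min\{\Lambda,\varepsilon^{-d}\}$.
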